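\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fe}{\mathfrak e}
\newcommand{\BMO}{\mathrm{BMO}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The CLT for G$\beta$E with bulk test functions of bounded mean oscillation}
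\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear statistics $\sum_{k=1}^N f(x_k)$ of the Gaussian $\beta$-ensemble, with $f$ supported in the bulk, and show that asymptotic normality requires no smoothness. For $0<\beta<4$, the centered statistic divided by its standard deviation converges to a standard Gaussian for every nonzero $f\in\BMO$, a class containing all bounded measurable functions. For $\beta\ge4$ the same holds along a set of $N$ of density one, which depends on $f$. In particular, Johansson's $H^{1/2}$ conjecture is true in the bulk for every $\beta>0$ once a set of $N$ of density zero is discarded. The main input is an expansion of the one-point density conditioned on distant particles. We obtain it from a Laguerre-type equation for a ratio of characteristic polynomials, combined with a complex translation.
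\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Fluctuations of rough linear statistics}

Let $F_N(f)=\sum_{k=1}^N f(x_k)$, where the particles follow the Gaussian $\beta$-ensemble (G$\beta$E),
\begin{equation}
d\nu_{N,\beta}(\mathbf x)=\frac1{Z_{N,\beta}}\prod_{j<k}|x_j-x_k|^\beta\, e^{-\frac{N\beta}4\sum_k x_k^2}\,d\mathbf x .
\end{equation}
We ask how rough $f$ may be for $F_N(f)$ to remain asymptotically Gaussian. Test functions are real and supported in $I_\kappa=[-2+\kappa,2-\kappa]$, for a fixed $0<\kappa<1$. For smooth $f$, Johansson \cite{Jo98} proved that $F_N(f)-\E F_N(f)$ has a Gaussian limit with variance
\begin{equation}
v(f)=\frac1{2\beta\pi^2}\int_{-2}^2\int_{-2}^2\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\frac{4-xy}{\sqrt{4-x^2}\sqrt{4-y^2}}\,dx\,dy,
\end{equation}
and he conjectured that $v(f)<\infty$ is enough. For $f$ supported in $I_\kappa$ one has $v(f)\asymp\|f\|_{H^{1/2}}^2$.

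Transport and Stein's method give the CLT for all $\beta>0$ when $f$ has several derivatives \cite{BLS18,LLW19}. Low regularity was studied for Wigner matrices in \cite{SW13,LS22}, the latter reaching $H^{1/2+\e}$ in the bulk for smooth entry distributions. The work closest to ours is that of Zhang, who stated the bulk $H^{1/2+\e}$ theorem for G$\beta$E and all $\beta>0$ in \cite{Zh26a}. The revised version \cite{Zh26b} withdraws that statement, reports counterexamples for $\beta>4$, and proves the theorem for $0<\beta\le2$.

When $v(f)=\infty$ one has to divide by the standard deviation. For $\beta=2$, CLTs for bounded statistics with diverging variance come from the theory of determinantal processes \cite{CL95,So02,DL25}. For general $\beta$, the results we know of concern functions with special structure, such as jumps and logarithmic singularities \cite{BMP22}.

Our main result covers both situations. Recall that the space $\BMO$ of functions of bounded mean oscillation contains $H^{1/2}$, $L^\infty$ and $\log|x|$.

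\begin{theorem}\label{t:clt}
Let $\beta>0$, and let $f\in\BMO(\R)$ be supported in $I_\kappa$ and not almost everywhere zero. There is a set $\mathcal D=\mathcal D(f,\beta)\subset\mathbb N$ of natural density one such that, as $N\to\infty$ in $\mathcal D$,
\begin{equation}
\frac{F_N(f)-\E F_N(f)}{\sqrt{\Var F_N(f)}}\ \Longrightarrow\ \mathrm N(0,1),\qquad \Var F_N(f)\to v(f)\in(0,\infty].
\end{equation}
If $\beta<4$, one can take $\mathcal D=\mathbb N$.
\end{theorem}

For example, if $\beta<4$, the number of particles in any fixed Borel subset of $I_\kappa$ of positive measure is asymptotically Gaussian. For $\beta>4$, the theorem shows that a bulk counterexample to Johansson's conjecture can only occur along a set of $N$ of density zero.

We also find the order of the variance. It is given by the $H^{1/2}$ norm cut off at frequency $N$,
\begin{equation}
[f]_N^2:=\int\min(1+|\xi|,N)\,|\hat f(\xi)|^2\,d\xi .
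\end{equation}

\begin{theorem}\label{t:var}
There is $C=C(\beta,\kappa)$ such that the following holds for all $f\in L^2$ supported in $I_\kappa$. If $\beta<4$ and $N\ge C$, then
\begin{equation}
C^{-1}[f]_N^2\le\Var F_N(f)\le C[f]_N^2 .
\end{equation}
For every $\beta>0$ and every power of two $M\ge C$,
\begin{equation}
C^{-1}[f]_M^2\le\frac1M\sum_{M\le N<2M}\Var F_N(f)\le C[f]_M^2 .
\end{equation}
\end{theorem}

In the last assertion of Theorem \ref{t:clt}, $\BMO$ cannot be replaced by $\bigcap_{p<\infty}L^p$ or by $\bigcap_{s<1/2}H^s$ (Remark \ref{r:bmo}). For $\beta\ge4$, no exceptional set is needed if $f\in H^s$ with $s>1-2/\beta$ (Remark \ref{r:Hs}). Our results therefore contain the statement of \cite{Zh26a} for all $\beta\le4$. We do not treat the edges or other potentials, and we do not decide whether $\mathcal D=\mathbb N$ is always possible for the normalized CLT at $\beta=4$.

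The proof rests on Proposition \ref{p:density}. Condition on all particles more than $R$ mean spacings away from a given point. Up to an error of about $R^{-1}$, the conditional density near that point differs from the semicircle law by a wave whose period is one mean spacing and whose amplitude is at most about $R^{-2/\beta}$. Decay faster than $R^{-1/2}$ is what a CLT for dependent variables needs, and this explains the threshold $\beta=4$. For larger $\beta$, the wave matters only if $f$ resonates with it. Its frequency is proportional to $N$, so by Bessel's inequality a fixed $f$ can resonate with few values of $N$.

Such waves are predicted by the Forrester--Haldane asymptotics. They were found in the unconditioned density for even $\beta$ in \cite{DF06}, and in the pair correlation of $\mathrm{Sine}_\beta$ in \cite{As26}; see also \cite{DM26}. What we need is an upper bound at finite $N$ under arbitrary distant conditioning.

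\subsection{Organization and notation}

Section \ref{s:cond} studies conditional expectations given distant particles. In Section \ref{s:clt} we decompose $f$ into wavelets, deduce the main theorems from three propositions in \S\ref{s:main}, and then prove those propositions. The appendices contain a Wegner estimate and the local law.

Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\beta$ and $\kappa$. We write $\|\cdot\|_q$ for norms of random variables and $\|\cdot\|_{L^q}$ for norms of functions. Divided differences are written $g[y,y']=(g(y)-g(y'))/(y-y')$. We fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Put
\[
b=\beta/2,\qquad\gamma=\min(1,2/\beta).
\]

We work in the microscopic coordinates $y_k=Nx_k$, and call $\cB=NI_{\kappa/2}$ the bulk. With $\rho_{\rm sc}$ the semicircle density and $m_{\rm sc}$ its Stieltjes transform, let
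\[
\varrho(y)=\rho_{\rm sc}(y/N),\quad\Theta(y)=\int_{-\infty}^y\varrho,\quad s(z)=\sum_k\frac1{y_k-z},\quad m(z)=m_{\rm sc}(z/N),\quad\tilde m(z)=-\frac zN-m(z).
\]
Linear statistics are denoted by
\[
Y(g)=\sum_kg(y_k)-\int g\varrho,\qquad X(g)=Y(g)-\E Y(g).
\]
For an interval $J$, let $\cN(J)$ be the number of particles in $J$, and let $\cF_J$ be the $\sigma$-algebra generated by the restriction of $\sum_k\delta_{y_k}$ to the \emph{complement} of $J$. Since $N$ is fixed, $\cN(J)$ is $\cF_J$-measurable.

We use two results from the random matrix literature.
\begin{itemize}
\item[(J)] For $f\in C_c^\infty(\R)$, $F_N(f)-\E F_N(f)$ converges to $\mathrm N(0,v(f))$ in law and in moments \cite{Jo98}.
\item[(S)] If $E_N/N\to x\in(-2,2)$, then $\sum_k\delta_{y_k-E_N}$ converges in law, for the vague topology, to the $\mathrm{Sine}_\beta$ process of intensity $\rho_{\rm sc}(x)$, which is simple and stationary \cite{VV09}. This process is ergodic under translations. Indeed, it is the unique minimizer of an affine free energy \cite{EHL21}, and it is even mixing \cite{AS26}.
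\end{itemize}

\subsection{AI use statement, attributions}

This paper was written by an AI model. Several of its ideas are borrowed. The local law is proved as in \cite{BMP22}, and the Wegner estimate adapts the translation argument of \cite{Zh26a}. Loop equations are known to give equations of Calogero--Moser type for products and ratios of characteristic polynomials; see \cite{DeLi15,BH26}. Complex translation by a logarithmic profile is due to McBryan and Spencer \cite{MS77}. Lemma \ref{l:quad} combines localized translations \cite{FP81} with ergodicity, as in the proof that $\mathrm{Sine}_\beta$ is tail trivial \cite{AS26}. The telescoping in Section \ref{s:clt} is a multiscale version of arguments for weakly dependent variables \cite{Bo82,MW00,PU05}.

\section{Conditioning on distant particles}\label{s:cond}

\subsection{Loop equations in a window}

Let $\psi$ be real, Lipschitz, and supported in a bounded interval $J$. Let $G\in L^2(\cF_J)$, and let $\Psi(\mathbf y)$ be smooth and bounded with bounded derivatives. For real $\lambda$ with $|\lambda|\,\|\psi'\|_{L^\infty}<1$, the substitution $y_k\mapsto y_k+\lambda\psi(y_k)$ does not change $G$. Hence
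\begin{equation}\label{e:cov}
\E[G\Psi(\mathbf y)]=\E\big[G\,\Psi(\mathbf y+\lambda\psi(\mathbf y))\,\mathcal J_\lambda\big],
\end{equation}
where
\[
\mathcal J_\lambda=\prod_k(1+\lambda\psi'(y_k))\prod_{j<k}(1+\lambda\psi[y_j,y_k])^\beta\,\exp\Big(-\frac b{2N}\sum_k\big(2\lambda y_k\psi(y_k)+\lambda^2\psi(y_k)^2\big)\Big).
\]
We have $\log\mathcal J_\lambda=\lambda W_\psi-\frac12\lambda^2\cH_\psi+O_{N,\psi}(\lambda^3)$, with
\begin{align*}
W_\psi&=\sum_k\psi'(y_k)+\beta\sum_{j<k}\psi[y_j,y_k]-\frac bN\sum_ky_k\psi(y_k),\\
\cH_\psi&=\sum_k\psi'(y_k)^2+\beta\sum_{j<k}\psi[y_j,y_k]^2+\frac bN\sum_k\psi(y_k)^2 .
\end{align*}
Expanding \eqref{e:cov} in $\lambda$ gives
\begin{equation}\label{e:ibp}
\E\Big[G\Big(W_\psi\Psi+\sum_k\psi(y_k)\partial_k\Psi\Big)\Big]=0,\qquad\E W_\psi^2=\E\cH_\psi .
\end{equation}
The first identity extends to complex $\psi$ by linearity. When $G=1$ it also holds for $\psi(y)=(y-z)^{-1}$, for which $W_\psi$ equals
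\begin{equation}\label{e:W}
W(z):=-b\Big(s^2+\frac zNs+1\Big)+(b-1)s'=-b(s-m)(s-\tilde m)+(b-1)s'.
\end{equation}

Let $\Re z\in\cB$ and $0<\eta=|\Im z|\le2N$. There $|\Im m|\asymp|m-\tilde m|\asymp1$ and $m'=O(1/N)$. The local law (Lemma \ref{l:ll}) and Cauchy's estimates give, for all $q\ge1$,
\begin{equation}\label{e:ll}
\|(s-m)^{(j)}(z)\|_q\le C_j\sqrt q\,\eta^{-1-j},\qquad
\big\|W+b(m-\tilde m)(s-m)-(b-1)m'\big\|_q\le C_q\eta^{-2}.
\end{equation}

For $1\le L\le2N$ put $|g|_L=\max_{j\le6}L^j\|g^{(j)}\|_{L^\infty}$. Suppose that $g$ is supported in a bulk interval of length at most $2L$, and let $\tilde g(a+\ii\eta)=\chi(\eta/L)\sum_{j\le5}g^{(j)}(a)(\ii\eta)^j/j!$. The Helffer--Sj\"ostrand formula reads
\begin{equation}\label{e:hs}
g(y)=\frac1\pi\int\frac{\bar\partial\tilde g(\zeta)}{y-\zeta}\,d^2\zeta,\qquad|\bar\partial\tilde g(\zeta)|\lesssim\frac{|g|_L}L\Big(\frac{|\Im\zeta|}L\Big)^5 .
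\end{equation}
Together with \eqref{e:ll}, it implies
\begin{equation}\label{e:smooth}
\|Y(g)\|_q\lesssim\sqrt q\,|g|_L .
\end{equation}

For the rest of this section, $J=[E-R,E+R]\subset\cB$ with $R\ge1$, and $G$ is real and $\cF_J$-measurable with $\|G\|_2\le1$.

\begin{lemma}[Localized loop equation]\label{l:loop}
For nonreal $w$ with $|w-E|\le R/4$,
\[
\Big|\E\Big[G\Big(W(w)\Psi+\sum_k\frac{\partial_k\Psi}{y_k-w}\Big)\Big]\Big|\lesssim\frac1R\Big(\|\Psi\|_4+\Big\|\sum_{k:\,|y_k-E|\ge R/2}|\partial_k\Psi|\Big\|_2\Big).
\]
\end{lemma}

\begin{proof}
Let $g(y)=\chi((y-E)/R)$ and $\psi(y)=g(y)/(y-w)$. The extension $\tilde g$, taken with $L=R$, equals $1$ within distance $R/4$ of $w$. The Cauchy--Pompeiu formula for $\tilde g(\zeta)/(\zeta-w)$ and the linearity of $W_\psi$ in $\psi$ give
\[
W_\psi=W(w)+\frac1\pi\int\frac{\bar\partial\tilde g(\zeta)}{\zeta-w}\,W(\zeta)\,d^2\zeta .
\]
By \eqref{e:ll} we have $\|W(\zeta)\|_4\lesssim|\Im\zeta|^{-1}+|\Im\zeta|^{-2}$, so $\|W_\psi-W(w)\|_4\lesssim1/R$. Moreover $|\psi(y)-(y-w)^{-1}|\le4R^{-1}\mathbf 1_{|y-E|\ge R/2}$. Now apply \eqref{e:ibp}.
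\end{proof}

To bound the last term in the lemma we will use
\begin{equation}\label{e:far}
\sum_{k:\,|y_k-E|\ge R/2}|y_k-E|^{-2}\lesssim R^{-1}\Im s(E+\ii R).
\end{equation}
Let $v_N(g,h)$ denote the bilinear form of $v$ evaluated at $g(N\cdot)$ and $h(N\cdot)$.

\begin{corollary}[Smooth test functions]\label{c:meso}
Let $1\le L\le 2N$, and let $g,h$ be supported in $[E-L,E+L]\cap\cB$ with $|g|_L,|h|_L\le1$. Then
\begin{equation}\label{e:v}
\E[X(g)X(h)]=v_N(g,h)+O(1/L).
\end{equation}
If moreover $L\le R/8$, then
\begin{equation}\label{e:meso}
|\Cov(G,X(g))|+|\Cov(G,X(g)X(h))|\lesssim L/R+1/L .
\end{equation}
\end{corollary}

\begin{proof}
Let $\eta=\min(|\Im z|,|\Im w|)$. If $\Psi=s(z)-\mathrm{const}$, then
\[
\sum_k\frac{\partial_k\Psi}{y_k-w}=-\partial_zs[z,w],\qquad\|\partial_z(s-m)[z,w]\|_2\lesssim\eta^{-3}.
\]
The estimate follows from \eqref{e:ll}, directly if $|z-w|\ge\eta$ and by Taylor's formula otherwise.

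For \eqref{e:meso} we may assume $\E G=0$, so that deterministic terms drop out. Lemma \ref{l:loop} with $\Psi=1$ and with $\Psi=(s-m)(z)$, together with \eqref{e:ll} and \eqref{e:far}, gives
\[
|\E[G(s-m)(w)]|\lesssim\frac1R+\frac1{|\Im w|^2},\qquad|\E[G(s-m)(w)(s-m)(z)]|\lesssim\frac1{R\eta}+\frac1{\eta^3}.
\]
Integrating with \eqref{e:hs} proves \eqref{e:meso} for $Y$ in place of $X$. This suffices because $\E Y(g)$ and $\E Y(h)$ are $O(1)$.

Next, the exact equation \eqref{e:ibp} with $G=1$ and $\Psi=s(z)-\E s(z)$ gives
\[
b(m-\tilde m)(w)\,\E[s(w)\Psi]=-\partial_zm[z,w]+O(\eta^{-3}).
\]
By \eqref{e:hs}, $\E[X(g)X(h)]$ is therefore within $O(1/L)$ of an integral which, after rescaling, depends only on $g(N\cdot)$, $h(N\cdot)$ and $L/N$. Keep these fixed and let $N\to\infty$. Statement (J) extends to $C^6$ functions supported in the bulk by \eqref{e:smooth}, and it identifies the integral as $v_N(g,h)$.
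\end{proof}

\subsection{Expansion of the conditional density}

Define $u$ by $\E[GY(g)]=\int gu$ for all $g$. For $G=1$, $\varrho+u$ is the one-point intensity. In the next proposition the functions $\alpha_n$ are defined from $u$ by a formula that does not involve $E$ or $R$. So for a given $G$, the conclusion holds at every $E$ satisfying our standing assumptions.

\begin{proposition}\label{p:density}
Let $\e>0$ and $R\ge R_0(\e)$. Then $u$ is smooth near $E$, and at $\theta=\Theta(E)$,
\[
u(E)=\varrho(E)\sum_{n\in\mathbb Z}\alpha_n(\theta)e^{2\pi\ii n\theta},
\]
where
\begin{equation}\label{e:alpha}
|\alpha_0(\theta)|\le C_\e R^{-1+\e},\qquad|\alpha_n(\theta)|\le\frac{C_\e R^{-\gamma+\e}}{(1+|n|)^3},\qquad|\alpha_n'(\theta)|\le\frac{C_\e R^{-1+\e}}{(1+|n|)^3}.
\end{equation}
\end{proposition}

In the proof, $\e$ is small and $\e'$ denotes any quantity tending to $0$ with $\e$. We write $A\prec A'$ if $|A|\le C_\e R^{\e'}A'$. Set
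\[
\ell=R^\e,\qquad p=\frac1{\varrho(E)},\qquad\omega=\frac\pi p=\sqrt{1-\frac{E^2}{4N^2}},\qquad\Delta=\frac{1-2\e}{b\omega}\log R,
\]
so that $p$ is the mean spacing at $E$. For $\Im z>0$ let
\[
\fh(z)=\E[G(s-m)(z)],\qquad\fe(z)=\int_0^p\fh(z+r)\,dr .
\]
The first lemma says that $\fh$ almost has mean zero over one spacing. The second controls its continuation below the real axis.

\begin{lemma}\label{l:period}
If $|\Re z-E|\le\ell$ and $1\le\Im z\le\ell$, then $\fe(z)\prec R^{-1}$.
\end{lemma}

\begin{proof}
Let $|\Re z-E|\le2\ell$ and $1\le\Im z\le\ell$. Let $w=z+t$, where $t=\ii\tau$ and $0\le\tau\le R/8$. Consider
\[
\Pi(z,t)=\exp\Big(b\int_z^{z+t}s(\zeta)\,d\zeta\Big)=\prod_k\Big(\frac{y_k-z}{y_k-w}\Big)^b .
\]
Since $\Im s>0$ and $\Im m\ge c$, we have $|\Pi|\le\exp\big(-c\tau+b\int_{\tau/2}^\tau|s-m|(z+\ii r)\,dr\big)$. The last integral has $L^q$ norm $O(\sqrt q)$ by \eqref{e:ll}. Hence
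\begin{equation}\label{e:Pi}
\|\partial_t^j\Pi\|_q\le C_{j,q}\,e^{-c\tau}\qquad(j\ge0,\ q\ge1).
\end{equation}
Direct differentiation gives
\begin{gather*}
\partial_t\Pi=bs(w)\Pi,\qquad\partial_t^2\Pi=\big(b^2s(w)^2+bs'(w)\big)\Pi,\qquad\partial_z\Pi=bt\,s[z,w]\,\Pi,\\
\partial_k\Pi=-\frac{bt\,\Pi}{(y_k-z)(y_k-w)},\qquad\sum_k\frac{\partial_k\Pi}{y_k-w}=b\big(s[z,w]-s'(w)\big)\Pi .
\end{gather*}
By \eqref{e:W}, the loop equation for $\Pi$ therefore closes:
\[
W(w)\Pi+\sum_k\frac{\partial_k\Pi}{y_k-w}=\Big(\frac1t\partial_z-\frac1b\partial_t^2-\frac wN\partial_t-b\Big)\Pi .
\]
Let $Z=\E[G\Pi]$. Apply Lemma \ref{l:loop} with \eqref{e:far} and \eqref{e:Pi}, and replace $w/N$ by $E/N$. This gives
\begin{equation}\label{e:pde}
\frac1t\partial_zZ=\Big(\frac1b\partial_t^2+\frac EN\partial_t+b\Big)Z+O\Big(\frac\ell Re^{-c\tau}\Big).
\end{equation}
We remove the first order term and the boundary value by setting
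\[
U(z,\tau)=\chi(8\tau/R)\Big(e^{\ii bE\tau/(2N)}Z(z,\ii\tau)-e^{-b\omega\tau}\,\E G\Big),\qquad\tau\ge0.
\]
Then $U(z,0)=0$. Since $m(z)=-\frac E{2N}+\ii\omega+O(\ell/N)$, we also have
\begin{equation}\label{e:U0}
\partial_\tau U(z,0)=\ii b\,\fh(z)+O(\ell/N).
\end{equation}
Equation \eqref{e:pde} becomes
\[
\partial_zU=\ii\mathcal LU+O\Big(\frac\ell R\,\tau e^{-c\tau}\Big),\qquad\mathcal L=\tau\Big(-\frac1b\partial_\tau^2+b\omega^2\Big),
\]
where \eqref{e:Pi} absorbs the derivatives of the cutoff.

The Laguerre functions $\tau e^{-b\omega\tau}L^{(1)}_{n-1}(2b\omega\tau)$, $n\ge1$, form a complete orthogonal system in $L^2(\R_+,d\tau/\tau)$. They are eigenfunctions of $\mathcal L$ with eigenvalues $2\omega n=2\pi n/p$. Fix $z$ as in the statement, and let $c_n(r)$ be the coefficients of $U(z+r,\cdot)$ in the normalized system. Both $U$ and the eigenfunctions vanish at $\tau=0$, so integration by parts gives
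\[
c_n'=2\ii\omega n\,c_n+e_n,\qquad\sum_n|e_n(r)|^2\lesssim(\ell/R)^2\qquad(0\le r\le p).
\]
Integrating the derivative of $(1-e^{-2\ii\omega nr})c_n(r)$ over $[0,p]$, we find
\[
2\ii\omega n\int_0^pc_n(r)\,dr=-\int_0^p(1-e^{-2\ii\omega nr})\,e_n(r)\,dr .
\]
Thus $V(\tau)=\int_0^pU(z+r,\tau)\,dr$ has norm $O(\ell/R)$ in $L^2(d\tau/\tau)$, and hence in $L^2[0,1]$. By \eqref{e:Pi} it is bounded in $C^j[0,1]$ for every $j$. Interpolation gives $|V'(0)|\le C_\e(\ell/R)^{1-\e}$, and \eqref{e:U0} finishes the proof.
\end{proof}

\begin{lemma}\label{l:shift}
The function $\fh$ continues holomorphically to a neighborhood of the rectangle $|\Re z-E|\le\ell/2$, $1-\Delta\le\Im z\le\ell$. On this rectangle, $\fh\prec R^{2/\beta}$.
\end{lemma}

\begin{proof}
Let $R_1=R/\ell$ and
\begin{equation}\label{e:profile}
\psi(y)=\min\Big\{\Delta,\ \frac1{b\omega}\log_+\frac{R_1}{|y-E|}\Big\}.
\end{equation}
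This function equals $\Delta$ on $[E-\ell,E+\ell]$, and $\|\psi'\|_{L^\infty}<\frac12$ for large $R$. We first show that
\begin{equation}\label{e:expH}
\|e^{\cH_\psi/2}\|_4\prec R^{2/\beta}.
\end{equation}

Measure positions from $E$. Cover $[-2R_1,2R_1]$ by the central cell $[-\ell,\ell]$ and $O_\e(\log R)$ cells of the form $\pm[\ell(1+\e)^j,\ell(1+\e)^{j+1}]$. Let $\mathsf D$ be the maximum of $\cN(I)/|I|$ over the cells, and let $\mathsf D'=\Im s(E+\ii R_1)$. Majorize each $\mathbf 1_I$ by a smooth function with integral at most $(1+\e)|I|$. The density $\varrho$ varies by $O(1/\ell)$ in this region, so \eqref{e:smooth} and \eqref{e:ll} give
\[
\mathsf D\le\omega/\pi+\e'+\Upsilon,\qquad\mathsf D'\le1+\Upsilon .
\]
Here $\Upsilon$ is the maximum of $O_\e(\log R)$ nonnegative variables whose $L^q$ norms are at most $C_\e\sqrt q/\ell$.

We have $(b\omega)^2\psi[y,y']^2\le\log^2|y/y'|/(y-y')^2$. This majorant is homogeneous of degree $-2$, and its integral in $y'$ is $\pi^2/|y|$. Passing to upper Riemann sums, we get
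\[
\sum_{I,I'}|I||I'|\sup_{I\times I'}\psi[y,y']^2\le\frac{2\pi^2+\e'}{(b\omega)^2}\log R+C_\e .
\]
The central cell only contributes to $C_\e$, because $|\psi[y,y']|\lesssim\log(|y'|/\ell)/(|y'|-\ell)$ for $|y|\le\ell<|y'|$.

For the remaining terms of $\cH_\psi$, note that $\sum_k\psi'(y_k)^2\lesssim\mathsf D$ and $\sum_k\psi(y_k)^2\lesssim R_1\mathsf D$. By \eqref{e:far} with $R_1$ in place of $R$, the pairs with one particle outside the cells contribute $O(\mathsf D\mathsf D')$. Altogether,
\[
\cH_\psi\le\frac{2\pi^2+\e'}{b\omega^2}\,\mathsf D^2\log R+C_\e(1+\mathsf D+\mathsf D')^2\le\Big(\frac4\beta+\e'\Big)\log R+C_\e(1+\Upsilon^2\log R).
\]
Since $\ell^2\gg\log R$, the sub-Gaussian bound on $\Upsilon$ proves \eqref{e:expH}.

Now take $\Psi=s(z)$ in \eqref{e:cov}, with $\Im z>0$. As $\psi\ge0$, the right side is holomorphic in $\lambda$ near the segment $[0,-\ii]$. Hence
\[
\E[Gs(z)]=\E[G\,\tilde s(z)\,\mathcal J_{-\ii}],\qquad\tilde s(z)=\sum_k\frac1{y_k-\ii\psi(y_k)-z},\qquad|\mathcal J_{-\ii}|\le e^{\cH_\psi/2}.
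\]
For $z$ near the rectangle and all real $y$, we have $|y-\ii\psi(y)-z|\gtrsim|y-E-\ii\ell|/\ell$. So $\tilde s$ is holomorphic there, and
\[
|\tilde s(z)-s(E+\ii\ell)|\lesssim\ell^2\sum_k|y_k-E-\ii\ell|^{-2}=\ell\,\Im s(E+\ii\ell).
\]
In particular $\|\tilde s(z)\|_4\lesssim\ell$. The function $m$ has a bounded continuation across the bulk. H\"older's inequality and \eqref{e:expH} give the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:density}]
Apply the maximum principle to $\log|\fe|$ on the rectangle $|\Re z-E|\le\ell/3$, $1-\Delta\le\Im z\le1$. Seen from points with $|\Re z-E|\le\ell/4$, the vertical sides have harmonic measure $O(e^{-c\ell/\Delta})$. At such points, Lemmas \ref{l:period} and \ref{l:shift} give
\[
\fe(z)\prec R^{-(1-\lambda)+2\lambda/\beta}\qquad\text{if }\Im z=1-\lambda\Delta,\quad0\le\lambda\le1 .
\]
Note that $e^{-2\omega\Delta}\prec R^{-4/\beta}$. Using Lemma \ref{l:period} again for $\Im z\ge1$, and Cauchy's estimate, we deduce
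\begin{align}
\fe(z)&\prec R^{-1}&&\text{for }|z-E|\le10p,\label{e:e1}\\
\fe'(z)\min(1,e^{2\omega\Im z})&\prec R^{-\gamma}&&\text{for }|\Re z-E|\le11p,\quad2-\Delta\le\Im z\le\ell-1.\label{e:e2}
\end{align}

For $|z_0-E|\le10p$, the residue theorem gives
\[
\fh(z_0)=\frac1p\oint\frac{\fh(z)\,dz}{e^{2\ii\omega(z-z_0)}-1},
\]
where the contour bounds the rectangle $|\Re(z-z_0)|\le p/2$, $2-\Delta\le\Im z\le\ell-1$. The bottom side contributes $\prec R^{2/\beta}R^{-4/\beta}$. On the top side the kernel is $-1+O(e^{-\omega\ell})$, so this side contributes $\prec R^{-1}$ by Lemma \ref{l:period}. The kernel is $p$-periodic, and on the vertical sides it is $O(\min(1,e^{2\omega\Im z}))$. Since $\fh(z+p)-\fh(z)=\fe'(z)$, these two sides together contribute $\prec R^{-\gamma}$ by \eqref{e:e2}. Thus $\fh(z_0)\prec R^{-\gamma}$.

By Stieltjes inversion, $u=\pi^{-1}\Im\fh$ on the real axis near $E$. Put $\mathsf u=(u/\varrho)\circ\Theta^{-1}$. Within bounded distance of $E$, the map $\Theta$ differs from its linearization by $O(1/N)$, as do all its derivatives. By \eqref{e:e1} and Cauchy's estimates, for each fixed $j\ge0$ and $|\theta-\Theta(E)|\le3$,
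\begin{equation}\label{e:unfold}
\partial_\theta^j\mathsf u(\theta)\prec R^{-\gamma},\qquad\partial_\theta^j\int_{\theta-1}^\theta\mathsf u\prec R^{-1}.
\end{equation}

Fix $\mu\in C_c^\infty(0,1)$ with integral one, let $\sigma(r)=\int_r^{r+1}\mu$, and define
\[
\alpha_n(\theta)=\int\mathsf u(r)\,\sigma(r-\theta)\,e^{-2\pi\ii nr}\,dr .
\]
Since $\sigma(0)=1$ and $\sigma$ vanishes at the other integers, Poisson summation gives $\sum_n\alpha_n(\theta)e^{2\pi\ii n\theta}=\mathsf u(\theta)$. Furthermore,
\[
\alpha_0(\theta)=\int\mu(r-\theta)\Big(\int_{r-1}^r\mathsf u\Big)dr,\qquad\alpha_n'(\theta)=\int\big(\mathsf u(r)-\mathsf u(r-1)\big)\mu(r-\theta)\,e^{-2\pi\ii nr}\,dr .
\]
Now \eqref{e:unfold} and three integrations by parts give \eqref{e:alpha}, after renaming $\e$.
\end{proof}

\subsection{Quadratic observables on the microscopic scale}

For products of two linear statistics, a qualitative estimate will be enough.

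\begin{lemma}\label{l:quad}
Fix $K\ge1$. Let $|G|\le1$, and let $g,h$ be supported in $[E-K,E+K]$ with $\|g\|_{L^2},\|h\|_{L^2}\le1$. Then $\Cov(G,X(g)X(h))\to0$ as $R\to\infty$, uniformly in $N,E,G,g,h$.
\end{lemma}

\begin{proof}
By Proposition \ref{p:density}, the covariances of $G$ with $X(g)$, $X(h)$ and $X(gh)$ tend to zero. It remains to treat $\Sigma(g,h)=\sum_{i\ne j}g(y_i)h(y_j)$. By the Wegner bound \eqref{e:Lq},
\begin{equation}\label{e:Sigma}
\E|\Sigma(g,h)|\le C_K\|g\|_{L^2}\|h\|_{L^2}.
\end{equation}
Consider any sequence of the data with $R\to\infty$, and hence $N\to\infty$. Measure positions from $E$. After passing to a subsequence, $E/N$ converges, and $g,h$ converge weakly in $L^2$.

\emph{Step 1: if $g$ tends weakly to $0$, then $\E[G\Sigma(g,h)]\to0$.} By \eqref{e:Sigma} we may assume $\int g=0$. Then $g=\phi'$, where $\phi$ is supported in $[-K,K]$ and tends to $0$ uniformly. For $0<r<1$ let
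\[
\vartheta_i=\prod_{k\ne i}\big(1-\chi((y_i-y_k)/r)\big),
\]
and insert $1=\vartheta_i+(1-\vartheta_i)$ into $\Sigma$.

In the first part we integrate by parts in $y_i$, which affects neither $G$ nor $h(y_j)$. If $y_i\in[-K,K]$ is at distance at least $r/2$ from the other particles, the logarithmic derivative of the density in $y_i$ is at most $C_{K,r}(1+|s(E+\ii)|)$ in modulus. The same bound holds for $\partial_i\vartheta_i$. So the first part is $O_{K,r}(\|\phi\|_{L^\infty})$, which tends to zero.

For the second part, let $\Omega_r$ be the event that two particles in $[-4K,4K]$ are within distance $r$. By Cauchy--Schwarz and Lemma \ref{l:wegner},
\[
\E\Big(\sum_i|g(y_i)|(1-\vartheta_i)\Big)^2\le\E\sum_ig(y_i)^2(1-\vartheta_i)\,\cN([y_i-2K,y_i+2K])\lesssim\E\big[\cN([-4K,4K])^2\,\mathbf 1_{\Omega_r}\big].
\]
This tends to zero as $N\to\infty$ and then $r\to0$, because the counts have bounded moments and $\mathrm{Sine}_\beta$ is simple. As $\|\sum_j|h(y_j)|\|_2\le C_K$, Step 1 follows.

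\emph{Step 2.} By Step 1, applied in each argument and also with $G=1$, we may replace $g,h$ by their weak limits. By \eqref{e:Sigma} we may then assume that they are smooth. By (S), along a further subsequence $(G,\sum_k\delta_{y_k})$ converges in law to a pair $(G_\infty,\Xi)$, where $\Xi$ is a $\mathrm{Sine}_\beta$ process.

Take $\psi$ from \eqref{e:profile} with a fixed $\e$. Then $\psi/\Delta=1$ on $[-\ell,\ell]$. By \eqref{e:ibp}, \eqref{e:expH} and Jensen's inequality, $\E W_{\psi/\Delta}^2\lesssim1/\log R$. Let $\phi\in C_c^\infty$ be real, and let $\Psi_a=\exp(\ii\sum_k\phi(y_k+a))$. For bounded $a$ and large $R$, \eqref{e:ibp} gives
\[
\frac d{da}\E[G\Psi_a]=-\E[G\,\Psi_aW_{\psi/\Delta}]=O\big((\log R)^{-1/2}\big).
\]
Hence the signed measure with density $\E[G_\infty\mid\Xi]$ with respect to the law of $\Xi$ is translation invariant. By ergodicity this density is constant. The variable $\Sigma(g,h)$ is a vaguely continuous function of the configuration and has bounded moments, so $\Cov(G,\Sigma(g,h))\to0$.
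\end{proof}

\section{CLT for linear statistics}\label{s:clt}

\subsection{Wavelet decompositions}

Fix a real orthonormal basis of compactly supported $C^6$ wavelets, with coarsest scale $2^{-j_0}$, and dilate it by $N$. A \emph{scale} is a number $N2^{-j}\ge1$ with $j\in\mathbb Z$. A \emph{block} is a dyadic interval dilated by $N$, whose length is a scale. Sums over $L$ and $R$ run over scales. Let $L_*\in[1,2)$ be the smallest scale and let $L_0=N2^{-j_0}$. We take $N$ large enough that $L_0>L_*$.

For a block $Q$ with $|Q|\le L_0$, let $f_Q$ be the term indexed by $Q$ in the expansion of $f(\cdot/N)$, with two modifications. If $|Q|=L_0$, we add the scaling function term. If $|Q|=L_*$, we add all terms indexed by subintervals of $Q$. Then $f(\cdot/N)=\sum_Qf_Q$ is an orthogonal sum. Put
\[
a_Q=|Q|^{-1/2}\|f_Q\|_{L^2},\qquad A_L^2=\sum_{|Q|=L}a_Q^2,\qquad A^2=\sum_LA_L^2 .
\]
Each $f_Q$ is supported in a concentric dilate $C_0Q$, where $C_0\ge1$, and $|f_Q|_{|Q|}\lesssim a_Q$ if $|Q|>L_*$.

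We use the wavelet characterizations of $H^s$ and $\BMO$ from \cite{Me92}. They give
\begin{equation}
A\asymp[f]_N,
\end{equation}
since the squares of both sides are comparable to $\inf_{f=g+h}(\|g\|_{H^{1/2}}^2+N\|h\|_{L^2}^2)$. They also give $a_Q+\|f_Q\|_{\BMO}\lesssim\|f\|_{\BMO}$; at the coarsest scale this uses the compact support of $f$. Combining this with \eqref{e:smooth}, \eqref{e:Lq} and the interpolation inequality $\|g\|_{L^4}^2\lesssim\|g\|_{L^2}\|g\|_{\BMO}$, we obtain
\begin{equation}\label{e:piece}
\|X(f_Q)\|_2\lesssim a_Q,\qquad\|X(f_Q)\|_4^2\lesssim a_Q\|f\|_{\BMO}.
\end{equation}

We only consider blocks $B$ such that $C_0B$ meets $NI_\kappa$. There are $O(1)$ of them of each length exceeding $L_0$. Let $B^*=(C_0+2)B$, and choose $j_0=j_0(\kappa)$ so that $2B^*\subset\cB$ whenever $|B|\le L_0$. Let $\cF^B=\cF_{B^*}$ if $|B|\le L_0$, and let $\cF^B$ be trivial otherwise. These $\sigma$-algebras decrease as $B$ increases. For $L\le|B|$ set
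\[
f_L=\sum_{|Q|=L}f_Q,\qquad f_{L,B}=\sum_{|Q|=L,\ Q\subset B}f_Q,\qquad A_{L,B}^2=\sum_{|Q|=L,\ Q\subset B}a_Q^2 .
\]
We write $X_L=X(f_L)$, $X_{L,B}=X(f_{L,B})$ and $X=\sum_LX_L=F_N(f)-\E F_N(f)$.

The dependence of scale $L$ on the particles at distance $R\ge L$ is measured by
\[
\cE(L,R)^2=\sum_{|B|=R}\big\|\E[X_{L,B}\mid\cF^B]\big\|_2^2 .
\]
Let $\delta=(\gamma-\frac12)/4$ if $\beta<4$, and $\delta=\gamma/8$ if $\beta\ge4$. Define $\Lambda=\Lambda_N(f)$ as the least number $\Lambda\ge1$ such that
\begin{equation}
\cE(L,R)\le\Lambda\,(L/R)^\delta A_L\qquad\text{for all }L\le R .
\end{equation}
Multiplying each $f_L$ by a constant does not increase $\Lambda$. The arguments below use only the listed properties of the pieces $f_Q$, so they also apply after some pieces have been deleted or multiplied by constants.

\subsection{Proof of the main theorems}\label{s:main}

The next three propositions are proved in \S\ref{s:res}, \S\ref{s:var} and \S\ref{s:normal}. Test functions are supported in $I_\kappa$ throughout.

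\begin{proposition}\label{p:Lambda}
Let $f\in L^2$. If $\beta<4$, then $\Lambda_N(f)\le C$. For every $\beta>0$ and every large power of two $M$,
\[
\frac1M\sum_{M\le N<2M}\Lambda_N(f)^2\le C .
\]
\end{proposition}

\begin{proposition}\label{p:var}
For $f\in L^2$ we have $\Var X\le C\Lambda^2A^2$. For each $\Lambda_0\ge1$ there is $c(\Lambda_0)>0$ such that $\Var X\ge c(\Lambda_0)A^2$ whenever $\Lambda\le\Lambda_0$ and $N\ge N_0(\Lambda_0)$.
\end{proposition}

\begin{proposition}\label{p:normal}
Let $f$ depend on $N$. Suppose that along some sequence $N\to\infty$, the quantities $A$ and $\Lambda$ stay bounded and $\|f\|_{\BMO}\to0$. Then $\E e^{\ii X}-e^{-\Var X/2}\to0$ along this sequence.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:var}]
Combine Propositions \ref{p:Lambda} and \ref{p:var} with $A\asymp[f]_N$. For the averaged lower bound, note that $\Lambda_N(f)^2\le2C$ for at least half of the $N\in[M,2M)$.
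\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
We use the following elementary fact: if the averages of a nonnegative sequence over the dyadic ranges $[M,2M)$ tend to zero, then the sequence tends to zero along a set of density one.

Suppose first that $f\in H^{1/2}$. Let $d_N(f)$ be the quadratic Wasserstein distance between the law of $X$ and $\mathrm N(0,v(f))$. For smooth $g$ supported in $I_{\kappa/2}$,
\[
d_N(f)\le d_N(g)+\big(\Var F_N(f-g)\big)^{1/2}+v(f-g)^{1/2}.
\]
By (J), $d_N(g)\to0$. By Theorem \ref{t:var}, applied with $\kappa/2$, the upper limit of the dyadic averages of $d_N(f)$ is $O(\|f-g\|_{H^{1/2}})$. If $\beta<4$, the same holds without averaging. Letting $g\to f$ proves the theorem in this case.

Now suppose that $f\notin H^{1/2}$, so that $[f]_N\to\infty$ and $v(f)=\infty$. Let $d_N$ be the Kolmogorov distance between $X/\sqrt{\Var X}$ and $\mathrm N(0,1)$, plus $(1+\Var X)^{-1}$. Fix $\Lambda_0$. Apply Proposition \ref{p:normal} to $\xi f/[f]_N$ for each $\xi\in\R$, and use Proposition \ref{p:var}. This shows that $d_N\to0$ along $\{N:\Lambda_N(f)\le\Lambda_0\}$. If $\beta<4$ and $\Lambda_0$ is large, this set contains all large $N$. In general it omits a proportion at most $C/\Lambda_0^2$ of each dyadic range. Since $d_N\le2$ and $\Lambda_0$ is arbitrary, the dyadic averages of $d_N$ tend to zero.
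\end{proof}

\subsection{Resonances and averaging over $N$}\label{s:res}

\begin{proof}[Proof of Proposition \ref{p:Lambda}]
We may assume $R\le L_0$. If $R/L$ is bounded, \eqref{e:piece} gives $\cE(L,R)\lesssim A_L$. If $CL\le R\le L^2$, then \eqref{e:meso} gives $\|\E[X(f_Q)\mid\cF^B]\|_2\lesssim a_QL/R$ for each of the $R/L$ blocks $Q\subset B$ of length $L$. By Cauchy--Schwarz,
\begin{equation}\label{e:Emeso}
\cE(L,R)\lesssim(L/R)^{1/2}A_L\qquad\text{for }R\le L^2 .
\end{equation}

Now let $R>L^2$ and $R\ge R_0(\e)$, where $\e\le\frac18$ is small. Let $|B|=R$, and let $G$ be $\cF^B$-measurable with $\E G=0$ and $\|G\|_2\le1$. Proposition \ref{p:density} applies at every point of $C_0B$. With $\mathsf g=f_{L,B}\circ\Theta^{-1}$, it gives
\[
\E[GX_{L,B}]=\sum_n\int\mathsf g(\theta)\,\alpha_n(\theta)\,e^{2\pi\ii n\theta}\,d\theta .
\]
We have $\|\mathsf g\|_{L^1}\lesssim(RL)^{1/2}A_{L,B}$ and $R^{-1+\e}(RL)^{1/2}\le(L/R)^{1/4}$. This bounds the term $n=0$. If $L>L_*$, we integrate by parts once in the other terms, and the same bound applies to the terms containing $\alpha_n'$. Put $k=\mathsf g$ if $L=L_*$, and $k=\mathsf g'$ otherwise. Then
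\begin{equation}\label{e:res}
|\E[GX_{L,B}]|\lesssim\Big(\frac LR\Big)^{1/4}A_{L,B}+\sum_{n\ne0}\Big|\int k\,\alpha_n\,e^{2\pi\ii n\theta}\,d\theta\Big|,\qquad\|k\|_{L^2}\lesssim L^{-1/2}A_{L,B}.
\end{equation}
Estimate the integrals by Cauchy--Schwarz, take the supremum over $G$, and sum the squares over $B$. The result is
\begin{equation}\label{e:Eall}
\cE(L,R)\le C_\e\big((L/R)^{1/4}+L^{-1/2}R^{1/2-\gamma+\e}\big)A_L .
\end{equation}
If $\beta<4$, then $\gamma>\frac12$, and this proves $\Lambda\le C$.

It remains to average over $N$ when $\beta\ge4$. As $N$ ranges over $[M,2M)$, the wavelet decomposition in the variable $x=y/N$ does not change, and neither do the numbers $a_Q$. The scales $L,R$ change by a factor less than two. Also, $\Theta(Nx)/N$ does not depend on $N$. Hence $k(Nr)$ equals $k_0(r)$ or $\frac MNk_0(r)$, where $k_0$ does not depend on $N$. It is supported in $\Theta(C_0B)/N\subset[0,1]$, an interval of length $O(R/N)$.

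Cut this interval into about $R^\gamma$ equal parts $[r_i,r_{i+1}]$, independently of $N$. For $r\in[r_i,r_{i+1}]$ let
\[
I_{i,n}(r)=N\int_{r_i}^rk_0(r')\,e^{2\pi\ii nNr'}\,dr' .
\]
Integration by parts on each part, with \eqref{e:alpha}, gives
\[
\Big|\int k\,\alpha_n\,e^{2\pi\ii n\theta}\,d\theta\Big|\lesssim\frac{R^\e}{|n|^3}\sum_i\Big(R^{-\gamma}|I_{i,n}(r_{i+1})|+\frac NR\int_{r_i}^{r_{i+1}}|I_{i,n}(r)|\,dr\Big).
\]
The right side does not depend on $G$. For fixed $n\ne0$, the frequencies $nN$ are distinct integers. Bessel's inequality on $[0,1]$ therefore gives
\[
\frac1M\sum_{M\le N<2M}|I_{i,n}(r)|^2\le4M\|k_0\|_{L^2[r_i,r_{i+1}]}^2 .
\]
Since $N(r_{i+1}-r_i)\lesssim R^{1-\gamma}$, Minkowski's inequality bounds the root mean square over $N$ of the sum in \eqref{e:res}, maximized over $G$, by a constant times
\[
R^{\e-\gamma}M^{1/2}\sum_i\|k_0\|_{L^2[r_i,r_{i+1}]}\lesssim R^{\e-\gamma/2}A_{L,B}.
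\]
Sum the squares over $B$. For these terms, bound the maximum over $(L,R)$ in the definition of $\Lambda$ by a sum. With $\e\le\gamma/8$, we get
\[
\frac1M\sum_{M\le N<2M}\Lambda_N^2\lesssim1+\sum_{L\le R}R^{2\delta+2\e-\gamma}\lesssim1 .\qedhere
\]
\end{proof}

\subsection{Bounds on the variance}\label{s:var}

For a block $B$ with center $E_B$, define the part of $f_L$ near $B$ by
\[
f_L^B=\begin{cases}
f_L&\text{if }|B|>L_0,\\[2pt]
\sum\big\{f_{L,B'}:\ |B'|=|B|,\ C_0B'\cap B^*\ne\emptyset\big\}&\text{if }L\le|B|\le L_0,\\[2pt]
\chi\big((\cdot-E_B)/|B^*|\big)\,\big(f_L-f_L(E_B)\big)&\text{if }|B|<L .
\end{cases}
\]
In the last two cases $f_L-f_L^B$ is constant on $B^*$. So $X_L-X(f_L^B)$ is always $\cF^B$-measurable. For a linear combination $S=\sum_{L'}t_{L'}X_{L'}$, put
\[
S^B=\sum_{L'}t_{L'}X(f_{L'}^B),\qquad D_R(S)^2=\sum_{|B|=R}\|S^B\|_2^2 .
\]
Given $L$ and a $1$-Lipschitz function $\Phi:\R\to\mathbb C$, define
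\[
T(R)=\sum_{|B|=R}\E\big[X_{L,B}\,\Phi(S-S^B)\big],\qquad R\ge L .
\]
This vanishes for $R>L_0$. If $\hat B$ is the parent of $B$, then $\Phi(S-S^B)-\Phi(S-S^{\hat B})$ is $\cF^B$-measurable and bounded by $|S^B|+|S^{\hat B}|$. Hence
\begin{equation}\label{e:step}
|T(R)-T(2R)|\le2\,\cE(L,R)\big(D_R(S)+D_{2R}(S)\big).
\end{equation}

\begin{lemma}\label{l:D}
For all scales $L\le L_0$ and $R$,
\[
D_R(X_L)\lesssim\Big(A_L+\sum_{R'\ge L}\cE(L,R')\Big)\min(1,R/L)^{1/2}\lesssim\Lambda A_L\min(1,R/L)^{1/2}.
\]
\end{lemma}

\begin{proof}
If $R<L$, then \eqref{e:smooth} gives $\|X(f_L^B)\|_2\lesssim(R/L)\sum_Qa_Q$, where the sum is over the $O(1)$ blocks $Q$ of length $L$ near $B$. Each $Q$ occurs for $O(L/R)$ blocks $B$, and the claim follows.

For $R\ge L$, let $V(R)^2=\sum_{|B|=R}\|X_{L,B}\|_2^2$. Then $D_R(X_L)\lesssim V(R)$. Fix a block $B_1$ of length $R_1\ge L$, keep only the pieces of length $L$ inside $B_1$, and apply \eqref{e:step} with $S=X_{L,B_1}$ and $\Phi(x)=x$. In this case $T(R_1)=0$, while $|\E S^2-T(L)|\lesssim A_{L,B_1}^2$ by \eqref{e:piece}. Summing over $B_1$ and using Cauchy--Schwarz, we get
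\[
V(R_1)^2\lesssim A_L^2+\sum_{L\le R<R_1}\cE(L,R)\big(V(R)+V(2R)\big).
\]
Since $\sup_RV(R)$ is finite, it is at most a constant times $A_L+\sum_R\cE(L,R)$.
\end{proof}

From now on we take
\[
S=S_{L,t}=tX_L+\sum_{L'>L}X_{L'},\qquad0\le t\le1 .
\]
Let $K$ be a power of two. By \eqref{e:step} and Lemma \ref{l:D},
\[
|T(KL)|\lesssim\Lambda^2\sum_{R\ge KL}\sum_{L'\ge L}\Big(\frac LR\Big)^\delta\min\Big(1,\frac R{L'}\Big)^{1/2}A_LA_{L'}\lesssim\Lambda^2K^{-\delta/2}\sum_{L'\ge L}\Big(\frac L{L'}\Big)^{\delta/2}A_LA_{L'} .
\]
Summing over $L$ gives our main localization estimate,
\begin{equation}\label{e:local}
\sum_L\sup_t\Big|\E[X_L\Phi(S)]-\sum_{|B|=KL}\E\big[X_{L,B}\big(\Phi(S)-\Phi(S-S^B)\big)\big]\Big|\lesssim\Lambda^2K^{-\delta/2}A^2 .
\end{equation}

We also need bounds on the local terms. Choose $C_1$ so that $C_1B$ contains the supports of all the $f_{L'}^B$. For $|B|=KL$ let
\[
\mathsf a_{L,B}=\sum_{|Q|\ge L,\ C_0Q\cap C_1B\ne\emptyset}w_Qa_Q,\qquad w_Q=\min(1,|B|/|Q|).
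\]
The test functions of $X_{L,B}$ and $S^B$ are supported in $C_1B\cap\cB$. They have norm at most $C_K\mathsf a_{L,B}$, in $|\cdot|_L$ if $L>L_*$ and in $L^2$ if $L=L_*$. By \eqref{e:piece}, \eqref{e:smooth} and Cauchy--Schwarz,
\begin{equation}\label{e:near}
\|X_{L,B}\|_2+\|S^B\|_2\lesssim\mathsf a_{L,B},\qquad\|S^B\|_4^2\le C_K\|f\|_{\BMO}\,\mathsf a_{L,B},\qquad\sum_L\sum_{|B|=KL}\mathsf a_{L,B}^2\le C_KA^2 .
\end{equation}
For the last bound, use $\mathsf a_{L,B}^2\le C_K\sum_Qw_Q^{3/2}a_Q^2$. A given $Q$ occurs for $O(1/w_Q)$ blocks of length $KL$, and $\sum_{L\le|Q|}w_Q^{1/2}\le C_K$.

\begin{proof}[Proof of Proposition \ref{p:var}]
We have $\Var X=2\sum_L\E[X_LS_{L,1/2}]$. So \eqref{e:local} with $\Phi(x)=x$ gives
\begin{equation}\label{e:varlocal}
\Var X=2\sum_L\sum_{|B|=KL}\E\big[X_{L,B}\,S_{L,1/2}^B\big]+O(\Lambda^2K^{-\delta/2}A^2).
\end{equation}
With $K=1$ and \eqref{e:near}, this proves the upper bound.

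For the lower bound, split the scales at a large constant $L_1$, and assume $L_0>L_1$. We use the subscripts $>$ and $\le$ for the two parts of $f$, $X$ and $A$.

\emph{Large scales.} Apply \eqref{e:varlocal} to $f_>$. By \eqref{e:v} and \eqref{e:near}, replacing each expectation by the corresponding value of $v_N$ costs at most $C_KA_>^2/L_1$ in total. Call the resulting sum $\mathcal S$. It depends only on $K$ and on $f_>$ as a function of $x=y/N$, which is a finite sum of wavelets.

Keep this function fixed and replace $N$ by $N'\to\infty$. Then $\mathcal S$ and $A_>$ do not change. For large $N'$, \eqref{e:Emeso} covers all the scales that occur, so $\Lambda\le C$. The variance converges to $v(f_>)$ by \eqref{e:v}. Comparing the approximations at $N$ and at $N'$, we obtain
\[
|\Var X_>-v(f_>)|\le\big(C\Lambda_0^2K^{-\delta/2}+C_K/L_1\big)A_>^2 .
\]
Since $v(f_>)\gtrsim A_>^2$, we can choose $K$ and then $L_1$, in terms of $\Lambda_0$, so that $\|X_>\|_2\ge cA_>$. The upper bound for $X_\le$ now gives
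\begin{equation}\label{e:low1}
\|X\|_2\ge cA_>-C\Lambda_0A_\le .
\end{equation}

\emph{Small scales.} We claim that
\begin{equation}\label{e:low2}
\|X\|_2\ge cA_\le/L_1 .
\end{equation}
For fixed $N$ both sides are continuous in $f\in L^2$, so we may assume that the wavelet expansion is finite. Let $g=\sum_{L\le L_1}f_L$. Wavelets have mean zero, so $g$ has a compactly supported primitive $\phi$, and $\|\phi\|_{H^1}\lesssim L_1\|g\|_{L^2}$.

Let $\varrho_N$ be the one-point intensity of the $y_k$. By Proposition \ref{p:density} with $G=1$ and $R\asymp N$, it is bounded below and uniformly Lipschitz near the support of $\phi$. Put $\psi=\phi/\varrho_N$. By \eqref{e:ibp} and orthogonality,
\[
\E[XW_\psi]=-\int\phi(y)\,\frac d{dy}f(y/N)\,dy=\|g\|_{L^2}^2 .
\]
By \eqref{e:ibp} and \eqref{e:Hess}, $\E W_\psi^2\lesssim\|\psi\|_{H^1}^2\lesssim L_1^2\|g\|_{L^2}^2$. Since $\|g\|_{L^2}\ge A_\le$, Cauchy--Schwarz proves \eqref{e:low2}. Together, \eqref{e:low1} and \eqref{e:low2} give the lower bound.
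\end{proof}

\begin{remark}\label{r:Hs}
Let $\beta\ge4$ and $1-2/\beta<s\le1$. By \eqref{e:Eall} and Lemma \ref{l:D} with $R>L_0$, we have $\|X_L\|_2\le C_\e(N/L)^{1/2-2/\beta+\e}A_L$. Also $A_L\lesssim(L/N)^{s-1/2}\|f\|_{H^s}$. Summing over $L$ gives $\Var F_N(f)\le C_s\|f\|_{H^s}^2$ for all large $N$. By approximation and (J), the CLT for $f\in H^s$ supported in $I_\kappa$ then holds along the full sequence.
\end{remark}

\subsection{Asymptotic normality}\label{s:normal}

\begin{proof}[Proof of Proposition \ref{p:normal}]
We switch on the scales one at a time, from the largest to the smallest. For $S=S_{L,t}$,
\[
\frac d{dt}\Big(e^{\Var S/2}\,\E e^{\ii S}\Big)=\ii\,e^{\Var S/2}\,r_L(t),\qquad r_L(t)=\E[X_Le^{\ii S}]-\ii\,\E[X_LS]\,\E e^{\ii S}.
\]
The variance of $S$ is bounded by Proposition \ref{p:var}. It therefore suffices to show that $\sum_L\sup_t|r_L(t)|\to0$.

For $|B|=KL$ let $Z_B=X_{L,B}S^B$. We have $e^{\ii S}-e^{\ii(S-S^B)}=\ii S^Be^{\ii S}+O(|S^B|^2)$. Apply \eqref{e:local} with $\Phi(x)=e^{\ii x}$ and with $\Phi(x)=x$, and use \eqref{e:near}. As $A$ and $\Lambda$ are bounded, this gives
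\begin{equation}\label{e:r}
\sum_L\sup_t|r_L(t)|\le\sum_L\sum_{|B|=KL}\sup_t|\Cov(Z_B,e^{\ii S})|+CK^{-\delta/2}+C_K\|f\|_{\BMO}.
\end{equation}

Let $K'\gg K$ be another power of two, and let $B'\supset B$ be the block of length $K'L$. The variable $G=e^{\ii(S-S^{B'})}$ is $\cF^{B'}$-measurable. By H\"older's inequality and \eqref{e:near},
\[
|\Cov(Z_B,e^{\ii S}-G)|\le2\|X_{L,B}\|_2\|S^B\|_4\|S^{B'}\|_4\le C_{K'}\|f\|_{\BMO}\,\mathsf a_{L,B'}^2 .
\]

If $|B'|>L_0$, then $G=1$. Otherwise $G$ depends only on particles at distance at least $K'L$ from $E_B$. For $L>L_*$, \eqref{e:meso} gives
\[
|\Cov(Z_B,G)|\le C_K(1/K'+1/L)\,\mathsf a_{L,B}^2 .
\]
For $L$ below any fixed constant, Lemma \ref{l:quad} shows that this covariance is $o(1)\,\mathsf a_{L,B}^2$ as $K'\to\infty$. Hence $|\Cov(Z_B,G)|\le\e_K(K')\,\mathsf a_{L,B}^2$ uniformly in $N,L,B,t$, where $\e_K(K')\to0$ as $K'\to\infty$.

Inserting these bounds into \eqref{e:r} and using \eqref{e:near} once more, we obtain
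\[
\sum_L\sup_t|r_L(t)|\le CK^{-\delta/2}+C_K\,\e_K(K')+C_{K'}\|f\|_{\BMO}.
\]
Let $N\to\infty$, then $K'\to\infty$, and finally $K\to\infty$.
\end{proof}

\begin{remark}\label{r:bmo}
Let $\beta<4$. Take a nonzero $\phi\in C_c^\infty(-1,1)$ with $\phi\ge0$, and let $f(x)=\sum_jj!\,\phi(N_jx)$. If $N_j$ grows fast enough, $f$ belongs to every $L^p$ with $p<\infty$ and to every $H^s$ with $s<\frac12$. At $N=N_j$, the terms with index $i<j$ contribute $O((j-1)!)$ to $\|X\|_2$ by \eqref{e:smooth}. Those with $i>j$ contribute $o(1)$ by \eqref{e:Lq}. So $X/j!$ converges, together with its variance, to the centered $\mathrm{Sine}_\beta$ statistic of $\phi$. This limit is bounded below, and it is not constant by Theorem \ref{t:var}. Hence the normalized CLT fails for $f$.
\end{remark}

\appendix

\section{Wegner estimate}

\begin{lemma}\label{l:wegner}
Let $\mu_{\mathbf y}$ be a positive measure on $\R$ depending measurably on the configuration. Suppose that translating all particles by $r$ translates $\mu_{\mathbf y}$ by $r$. Then, for $g\ge0$,
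\[
\E\int g\,d\mu_{\mathbf y}\lesssim\int g(a)\,\E\mu_{\mathbf y}([a-1,a+1])\,da .
\]
\end{lemma}

\begin{proof}
The center of mass $N^{-1}\sum_ky_k$ has law $\mathrm N(0,2/\beta)$ and is independent of the recentered configuration. So $\E\mu_{\mathbf y}$ is the convolution of a positive measure with the density $\varphi$ of this law. It remains to note that $\varphi\le C\,\varphi*\mathbf 1_{[-1,1]}$.
\end{proof}

We record two consequences. For $a\in\cB$ we have $\cN([a-K,a+K])\le(1+K^2)\Im s(a+\ii)$, which has bounded moments. If $g$ is supported in a bulk interval of length $K$, H\"older's inequality gives
\[
\Big(\sum_k|g(y_k)|\Big)^q\le\sum_k|g(y_k)|^q\,\cN([y_k-K,y_k+K])^{q-1}.
\]
The lemma then yields
\begin{equation}\label{e:Lq}
\Big\|\sum_k|g(y_k)|\Big\|_q\le C_{K,q}\|g\|_{L^q}.
\end{equation}

Next, let $\psi$ be Lipschitz and supported in the bulk. If $|y_j-y_k|\le1$, bound $\psi[y_j,y_k]^2$ by the average of $(\psi')^2$ between $y_j$ and $y_k$. Otherwise bound it by $2(\psi(y_j)^2+\psi(y_k)^2)/(y_j-y_k)^2$. Apply the lemma to the three measures
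\[
\sum_k\delta_{y_k},\qquad\sum_{0<y_k-y_j\le1}\mathrm{Unif}[y_j,y_k],\qquad\sum_{|y_j-y_k|>1}\frac{\delta_{y_j}}{(y_j-y_k)^2}.
\]
Each of them gives $[a-1,a+1]$ a mass at most $C(1+\Im s(a+\ii))^2$. Therefore
\begin{equation}\label{e:Hess}
\E\cH_\psi\lesssim\|\psi\|_{H^1}^2 .
\end{equation}

\section{Local law}

The following is the Gaussian case of the bulk local law of \cite{BMP22}. We include the short proof because we use it for all $q$.

\begin{lemma}\label{l:ll}
If $|\Re z|\le(2-\kappa/4)N$ and $0<\eta=|\Im z|\le4N$, then $\|s(z)-m(z)\|_q\lesssim\sqrt q/\eta$ for all $q\ge1$.
\end{lemma}

\begin{proof}
Assume $\Im z>0$. Let $P=s^2+zs/N+1=(s-m)(s-\tilde m)$, and let $\mathsf p=\|P\|_{2q}$ for an integer $q\ge1$. We have
\[
|s|+|2s+z/N|\lesssim(1+|P|)^{1/2},\qquad|s'|\le|s|/\eta,\qquad\sum_k|y_k-z|^{-3}\le|s|/\eta^2 .
\]
Use \eqref{e:ibp} and \eqref{e:W} with $G=1$ and $\Psi=P^{q-1}\bar P^q$. H\"older's inequality gives
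\[
\mathsf p^{2q}\lesssim\eta^{-1}(1+\mathsf p)^{1/2}\,\mathsf p^{2q-1}+q\,\eta^{-2}(1+\mathsf p)\,\mathsf p^{2q-2}.
\]
Thus $\mathsf p^2\lesssim q\eta^{-2}(1+\mathsf p)$, which means that $\min(\mathsf p,\mathsf p^{1/2})\lesssim\sqrt q/\eta$. Finally, $\Im s>0$ and $\Im\tilde m\le-c$, so $|s-\tilde m|\gtrsim1+|s-m|$. It follows that $|s-m|\lesssim\min(|P|,|P|^{1/2})$, which proves the lemma.
\end{proof}

\end{document}
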